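# MINIMAL PERIODS OF CONVEX HAMILTONIAN SYSTEMS AND LOW-INDEX EXTREMALS OF THE DUAL ACTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $H$ be a nonnegative convex Hamiltonian with $n$ degrees of freedom, vanishing only at the origin and having compact sublevel sets. The slopes of the capacity of these sets, as a function of the energy, determine an interval. If $H$ is even, or locally strongly convex away from the origin, then almost every $T$ in this interval is the minimal period of a trajectory, and there are no exceptions above an explicit threshold. For such $H$, every $T>0$ is a minimal period when $H(z)/|z|^2$ tends to $0$ at the origin and to $\infty$ at infinity. Neither differentiability nor the Ambrosetti–Rabinowitz condition is assumed. For general convex $H$ the same statements hold with minimal period $T/k$ for some $k\le n$, and one may take $k=1$ if $H$ is subquadratic at the origin or at infinity.

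**1. Introduction.** With $z=(x,p)\in R^n\times R^n$ and $J(x,p)=(p,-x)$, Hamilton's equations read

$$\dot z(t)=J\nabla H(z(t)). \tag{1.1}$$

We ask which numbers $T$ occur as *minimal* periods of solutions when $H$ is convex.

For subquadratic $H$, Clarke and Ekeland [8] answered this by minimizing the dual action. Clarke [7] went on to use local minima. His Theorem 1.1 concerns superlinear $C^1$ Hamiltonians and the conditions

$$(\mathrm C_0)\qquad H\ge a|x|^{1+r}+b|p|^{1+s}\ \text{ near }0,\quad rs<1,$$
$$(\mathrm C_\infty)\qquad H\le a'|x|^{1+R}+b'|p|^{1+S}\ \text{ near }\infty,\quad RS<1,$$

all constants being positive. Under $(\mathrm C_\infty)$ all large $T$ are minimal periods, and under both conditions all $T$ are. Under $(\mathrm C_0)$ alone he obtains the periods below

$$T_1:=\sup_{\gamma,\alpha>0}\ \gamma\alpha\big/\max\{H(x,p):|x|\le\gamma,\ |p|\le\alpha\},$$

and proves minimality when $H$ is radially increasing in $p$. He singles out the superquadratic case as lying outside his method. Later Neduv [16] showed, for strictly convex $C^2$ Hamiltonians, that the one-sided derivatives of the capacity of the sublevel sets are minimal periods, and deduced existence results of subquadratic type; see also Jin and Lu [14].

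The basic superquadratic theorem is due to Ekeland and Hofer [11]. Every $T$ is a minimal period if $H$ is $C^2$, has positive definite Hessian off the origin, is $o(|z|^2)$ at the origin, and satisfies the Ambrosetti–Rabinowitz condition $\langle z,\nabla H\rangle\ge\beta H$, $\beta>2$, for large $z$. Dong and Long [10] need only that $H''\ge0$ and $\int H''\,dt>0$ along the orbit, and Zhang [19] treats even $C^2$ Hamiltonians with $H''\ge0$. The condition at infinity has been replaced by an anisotropic differential inequality (Liu and Zhang [15]) and by a monotonicity condition of Nehari type (Xiao and Zhu [18]). Smooth potential wells are studied in [2, 9].

We prove one theorem covering both kinds of growth. It requires no smoothness and no differential inequality at infinity.

Our *basic hypothesis* is that $H$ is a nonnegative convex function on an open convex set $D\subset R^{2n}$ containing $0$, that $H$ vanishes exactly at $0$, and that the sets $K_E=\{H\le E\}$ are compact. Compactness is automatic if $D=R^{2n}$. A *trajectory* is a Lipschitz curve of constant energy with $\dot z\in J\partial H(z)$ a.e. When $H$ is $C^1$ it is a classical solution of (1.1).

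The action of a closed curve is $\mathcal A(z)=\frac12\int\langle Jz,\dot z\rangle\,dt$. For $E>0$ let $A(E)$ be the least action of a periodic trajectory of energy $E$; this is the Ekeland–Hofer–Zehnder capacity of $K_E$. Put $A(0)=0$ and

$$T_-:=\inf_{0\le E<E'}\frac{A(E')-A(E)}{E'-E},\qquad T_+:=\sup_{0\le E<E'}\frac{A(E')-A(E)}{E'-E},$$

$$\Omega(E):=\max_{z,z'\in K_E}\langle Jz,z'\rangle,\qquad T_\infty:=(2n+4)^2\limsup_{E\to\infty}\frac{\Omega(E)}E .$$

We shall see that $0\le T_-\le T_\infty$.

A *Hessian minorant* is a continuous field $B$ of positive semidefinite matrices on $D$ such that $H''\ge B$ in the sense of distributions. For a nonconstant periodic trajectory $z$, let $N(z)$ be the space of $\eta\in R^{2n}$ such that

$$\langle J\dot z(t),\eta\rangle=0\ \text{ a.e.},\qquad B(z(t))\eta=0\ \text{ for all }t\text{ and all Hessian minorants }B.$$

Put $\nu(z)=\dim N(z)$, and call $z$ *flat* if $\nu(z)>0$. Each of the following prevents $z$ from being flat:

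- $H$ is strongly convex near at least one point of $z$, meaning that $H-\kappa|\cdot|^2$ is convex there for some $\kappa>0$;
- $H$ is $C^2$ and $\int H''(z(t))\,dt$ is positive definite;
- $z$ lies in no affine hyperplane.

THEOREM 1.1. *Let $H$ satisfy the basic hypothesis.*

(i) *If $T\in(T_-,T_+)$, and either $T>\liminf_{E\to0}A(E)/E$ or $T<\limsup_{E\to\infty}A(E)/E$, then there is a trajectory of minimal period $T$.*

(ii) *For almost every $T\in(T_-,T_+)$, and for every $T$ with $T_\infty<T<T_+$, there is a trajectory $z$ of minimal period $T/k$, where the positive integer $k$ satisfies*
$$2k\le\nu(z)+3\qquad\text{and}\qquad k\le n.$$

(iii) *If $H$ is even, or has no flat trajectory, then* (ii) *holds with $k=1$.*

For strictly convex $C^2$ Hamiltonians part (i) is essentially Neduv's result, and its short proof uses his idea. The main content is in (ii) and (iii). The interval cannot be enlarged: for a $C^1$ function of $|z|$, the minimal periods are exactly the numbers $A'(E)$. An example in §4 shows that "almost every" cannot be replaced by "every". We do not decide whether $k=1$ can always be achieved for noneven $H$ with flat trajectories.

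To state explicit growth conditions, put $w_r(x,p)=|x|^{1+r}+|p|^{1+1/r}$ for $r>0$. Thus $w_1=|z|^2$.

THEOREM 1.2. *Let $H$ satisfy the basic hypothesis with $D=R^{2n}$, and let $r,R>0$.*

(i) *If $H/w_r\to\infty$ at the origin, every $T\in(0,T_+)$ is a minimal period, and $T_+\ge4T_1$. If $H/w_R\to0$ at infinity, every $T>T_-$ is a minimal period. If both hold, every $T>0$ is.*

(ii) *If $H/w_r\to0$ at the origin and $H/w_R\to\infty$ at infinity, then for every $T>0$ there is a trajectory of minimal period $T/k$ with $k\le n$. If also $H$ is even, or has no flat trajectory, then every $T>0$ is a minimal period.*

Conditions $(\mathrm C_0)$ and $(\mathrm C_\infty)$ imply the respective hypotheses of (i), with any index in $(r,1/s)$ or $(R,1/S)$. So (i) contains Clarke's theorem, removes its radial monotonicity assumption, and multiplies its range of small periods by at least four. Part (ii) contains the Ekeland–Hofer theorem, with the Ambrosetti–Rabinowitz condition weakened to $H(z)/|z|^2\to\infty$ and the $C^2$ hypothesis dropped.

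We also record the case $H=|p|^2/2+V(x)$, which gives Newton's equation $\ddot x=-\nabla V(x)$.

THEOREM 1.3. *Let $V\ge0$ be $C^1$ and convex on an open convex neighborhood of $0$ in $R^n$, vanishing exactly at $0$ and with compact sublevel sets. Suppose that $V(x)/|x|^2$ tends to $0$ as $x\to0$ and to $\infty$ as $|x|\to\infty$, the latter condition being void on a bounded domain. Then for every $T>0$ Newton's equation has a solution of minimal period $T/k$ with $k\le1+n/2$. If $V$ is even, or locally strongly convex away from $0$, one may take $k=1$.*

Section 2 treats the capacity function and produces extremals of index at most one. Section 3 tests that index by stretching arcs of the orbit by different factors. These variations do not involve the Hessian of $H$, so they give an action bound and a minimality criterion that survive approximation. The idea of replacing the Palais–Smale condition by an index estimate appears in Coti Zelati, Ekeland and Lions [9]. The theorems are proved in §4.

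**2. Existence of extremals.** Let $X$ be the space of $u\in L^2(R/Z,R^{2n})$ with mean zero. Integrals without limits are over one period. Let $\Pi u$ be the primitive of $Ju$ with mean zero. The operator $\Pi$ is compact, symmetric and injective, so

$$Q(u):=\tfrac12\int\langle u,\Pi u\rangle=\mathcal A(\Pi u)$$

is continuous along weakly convergent sequences.

2.1. *The capacity function.* Let $\sigma_E$ be the support function of $K_E$, and put $\ell_E(u)=\int\sigma_E(u)$.

We use Clarke's principle for a convex body $K$ with $0$ in its interior (see [6], [5] and [14, §4]). Among the nonconstant closed Lipschitz curves on $\partial K$ with $-J\dot z$ a.e. in the normal cone, there is one of least action. This action is positive and equals the infimum of $(\int\sigma_K(u))^2/4Q(u)$ over $u\in X$ with $Q(u)>0$. (The frequently quoted version with $\int\sigma_K^2$ is equivalent by reparametrization.)

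On $\partial K_E$ the normal cone is generated by $\partial H$, which is bounded and bounded away from zero there. These curves are therefore reparametrized trajectories. Hence $A(E)$ is attained, is nondecreasing in $E$, and is the largest constant for which

$$4A(E)Q(u)\le\ell_E(u)^2\qquad(u\in X). \tag{2.1}$$

PROPOSITION 2.1. (a) $A(E)\le4\Omega(E)$.

(b) *If $K_E\supset\{|x|\le\gamma,\ |p|\le\alpha\}$, then $A(E)\ge4\gamma\alpha$.*

(c) *Let a trajectory $z$ of energy $E>0$ and period $\tau$ have action $A(E)$. Then $\tau$ is its minimal period, and*

$$\sqrt{A(E')}\le\sqrt{A(E)}+\frac{\tau(E'-E)}{2\sqrt{A(E)}}\qquad(E'>0). \tag{2.2}$$

PROOF. (a) Choose $a,b\in K_E$ with $\langle Ja,b\rangle=\Omega(E)$. Let $Ju$ equal $a,b,-a,-b$ on successive quarters of $[0,1]$. Then $Q(u)=\Omega(E)/16$ and $\ell_E(u)\le\Omega(E)$. Apply (2.1).

(b) This is a known estimate [3]. Write $\Pi u=(x,p)$, and let $L_x,L_p$ be the lengths of the two component curves. A closed curve of length $L$ lies in a ball of radius $L/4$, so $Q(u)=\int\langle p,\dot x\rangle\le L_xL_p/4$. Thus $\ell_E(u)^2\ge(\gamma L_p+\alpha L_x)^2\ge16\gamma\alpha Q(u)$.

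(c) A smaller period would give a smaller action. For $u(t)=-J\dot z(\tau t)$ we have $\sigma_E(u(t))=\langle u(t),z(\tau t)\rangle$, whence

$$\ell_E(u)=2A(E)/\tau,\qquad Q(u)=A(E)/\tau^2. \tag{2.3}$$

The subgradient inequality gives $\sigma_{E'}(u)\le\sigma_E(u)+E'-E$. Now (2.1) at energy $E'$ yields (2.2). □

By (2.2), $\sqrt A$ is concave on $(0,\infty)$, as also follows from [4]. So $A$ is locally Lipschitz there, and $A'(E)=\tau$ at points of differentiability. By (a), $A$ is continuous at $0$ and $T_-\le T_\infty$. Set $f_T(E)=A(E)-TE$.

PROPOSITION 2.2. *Suppose that $T\in(T_-,T_+)$ is not a minimal period. Then $f_T$ is bounded above and is positive for small $E>0$. Moreover there are $0<E_0<E_1$, and a trajectory of least action at energy $E_1$ with period $\tau$, such that*

$$f_T(E_0)>\max\{0,f_T(E_1)\},\qquad \tau<T. \tag{2.4}$$

PROOF. Write $f=f_T$. Squaring (2.2) gives
$$f(E')-f(E)\le(\tau-T)(E'-E)+O((E'-E)^2).$$
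At a local minimum $E>0$ this would force $\tau=T$. So there is none, and

$$f(E')>\min\{f(E),f(E'')\}\qquad(0\le E<E'<E''). \tag{2.5}$$

Since $T>T_-$, there are $a<b$ with $f(a)>f(b)$. By (2.5), $f$ is strictly decreasing on $[b,\infty)$, so it attains its maximum at some $E_0<b$. If that maximum were $f(0)=0$, then (2.5) would make $f$ nonincreasing, contrary to $T<T_+$. Hence $f(E_0)>0$, and $f>0$ on $(0,E_0]$ by (2.5). Finally, $f$ is locally Lipschitz, so $f'(E_1)<0$ at some point of differentiability $E_1>b$. There $\tau=A'(E_1)<T$. □

2.2. *A mountain pass with an index bound.* Call $F\in C^\infty(R^{2n})$ *tame* if $F(0)=0$ and $\mu^{-1}\mathrm{Id}\le F''\le\mu\,\mathrm{Id}$ for some $\mu>0$. Its conjugate $G$ is smooth and nonnegative, and $G''(\nabla F(y))=F''(y)^{-1}$. We write the dual action as

$$\Phi_T(u)=T^{-1}\int G(u)-Q(u).$$

Let $X^a=\{u\in X:u(t+\frac12)=-u(t)\}$. Below, $Y$ denotes either $X$ or, when $F$ is even, $X^a$. An *extremal* is a critical point of $\Phi_T|_Y$.

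For an extremal $u$, put $y=\nabla G(u)$. Then $y-T\Pi u$ is constant. If $Y=X^a$, this difference lies in $X^a$ and is orthogonal to it, so it vanishes. In both cases $y$ and $u$ are smooth, $E:=F(y)$ is constant, and

$$u=\nabla F(y),\quad \dot y=TJu,\quad T^2\Phi_T(u)=\mathcal A(y)-TE,\quad \int G(u)=E+2T\Phi_T(u). \tag{2.6}$$

The last two identities follow from $\mathcal A(y)=T^2Q(u)$ and $G(u)=\langle u,y\rangle-E$.

The functional $\Phi_T$ is $C^1$. Its second derivative along a line is

$$\Phi_T''(u)[v]=T^{-1}\int\langle G''(u)v,v\rangle-2Q(v),$$

which is continuous in $(u,v)$ by dominated convergence. An extremal has *index at most one* if this form is negative definite on no two-dimensional subspace of $Y$.

Fix $e\in Y$, and let $c(T)$ be the infimum of $\max\Phi_T$ over paths in $Y$ from $0$ to $e$. The function $c$ is nonincreasing. The next result combines Struwe's monotonicity argument [17] with an analysis of mountain passes in the manner of Hofer [13]. We give a proof, since $\Phi_T$ need not be $C^2$ or satisfy the Palais–Smale condition.

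THEOREM 2.3. *Suppose that $c(T)>\max\{\Phi_T(0),\Phi_T(e)\}$ and that $c'(T)$ exists. Then there is an extremal $u$ of index at most one with*
$$\Phi_T(u)=c(T),\qquad \int G(u)\le T^2(|c'(T)|+1).$$

PROOF. Write $\Phi=\Phi_T$, $c=c(T)$ and $U=\{u\in Y:\Phi(u)<c\}$. The points $0$ and $e$ lie in different components of the open set $U$. Introduce the weaker metric $d(u,v)=\|\Pi(u-v)\|$. Call $u\in Y$ *ordinary* if it lies in the $d$-closure of $U$ and some open $d$-ball about $u$, of radius $\rho_u$, meets only one component $W(u)$ of $U$.

LEMMA 1. *Points of $U$ are ordinary. A point with $\Phi(u)=c$ is ordinary unless it is an extremal of index at most one.*

To prove this, consider any sequence $w_i\in U$ with $d(w_i,u)\to0$. We have $T^{-1}\int G(w_i)<c+\frac12\|w_i\|\,\|\Pi w_i\|$, and $G$ grows quadratically. So $w_i$ is bounded and $w_i\rightharpoonup u$. We show that $w_i$ eventually lies in a component independent of the sequence.

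Suppose $u\in U$. By convexity of $G$, for $0\le s\le1$,

$$\Phi((1-s)u+sw_i)\le(1-s)\Phi(u)+s\Phi(w_i)+s(1-s)Q(w_i-u).$$

The right side is less than $c$ once $|Q(w_i-u)|<c-\Phi(u)$. So $w_i$ eventually lies in the component of $u$.

Suppose $\Phi(u)=c$. Then $\limsup\int G(w_i)\le\int G(u)$, and strong convexity gives $w_i\to u$ in norm.

If $u$ is not an extremal, there are $v\in Y$ and $s_0>0$ such that $s\mapsto\Phi(w+sv)$ is strictly decreasing on $[0,s_0]$ for all $w$ near $u$. Then $u\in\overline U$, and $w_i$ eventually lies in the component of $u+s_0v$.

If $u$ is an extremal and $\Phi''(u)$ is negative definite on a plane $P$, choose $s_0>0$ such that $\Phi''(w)$ is negative definite on $P$ for $\|w-u\|\le2s_0$. Again $u\in\overline U$. The circle $\{u+s_0v:v\in P,\ \|v\|=1\}$ lies in a single component $W$ of $U$. Fix a unit vector $v\in P$. By concavity, $\Phi(w_i+sv)\le\Phi(w_i)$ on at least one of $[0,s_0]$ and $[-s_0,0]$. Both points $w_i\pm s_0v$ eventually lie in $W$, so $w_i$ does too. This proves the lemma.

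Let $O$ be the union of the $d$-balls of radius $\rho_u/2$ about the ordinary points $u$. Suppose the balls about $u$ and $u'$ meet, with $\rho_{u'}\le\rho_u$. Then $d(u,u')<\rho_u$, and since $u'$ lies in the $d$-closure of $W(u')$, we get $W(u')=W(u)$. Thus $W$ extends to a locally constant function on $O\supset U$. No path from $0$ to $e$ can therefore lie in $O$.

Put $M=|c'(T)|+1$ and take $T_i\uparrow T$. For large $i$ there is a path from $0$ to $e$ on which $\Phi_{T_i}\le c+M(T-T_i)$. Since $G\ge0$, its points satisfy

$$\Phi(v)\le c+(T-T_i)\Big(M-T^{-2}\int G(v)\Big).$$

Choose $v_i\notin O$ on this path. Then $\Phi(v_i)\ge c$, so $\int G(v_i)\le T^2M$ and $\Phi(v_i)\to c$. A subsequence converges weakly, hence in the metric $d$, to a point $u\notin O$. By lower semicontinuity, $\Phi(u)\le c$ and $\int G(u)\le T^2M$. Since $u$ is not ordinary, Lemma 1 completes the proof. □

**3. Properties of extremals of index at most one.**

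3.1. *Stretching the orbit.* Let $u$ be an extremal for a tame Hamiltonian. Call a pair $(\psi,\xi)\in L^\infty(R/Z,R)\times L^2(R/Z,R^{2n})$ *admissible* if

$$\int\psi=0,\qquad \int(\psi u+\xi)=0.$$

When $Y=X^a$ we also require that $\xi=0$ and that $\psi$ have period $\frac12$. The second constraint is then automatic.

PROPOSITION 3.1. *If $u$ has index at most one, the form*

$$q(\psi,\xi)=T^{-1}\int\langle G''(u)\xi,\xi\rangle-2Q(\psi u+\xi) \tag{3.1}$$

*is negative definite on no two-dimensional space of admissible pairs.*

PROOF. Let $\phi$ be the primitive of $\psi$ with mean zero. Put $w=\psi u+\xi$ and
$$v=\xi-\phi\dot u=w-(\phi u)'.$$
Then $v\in Y$, and $v$ depends linearly on the pair. Up to a constant, $\Pi((\phi u)')=\phi Ju$. Since $\langle u,Ju\rangle=0$, it follows that

$$2Q(v)=2Q(w)-2\int\phi\langle\xi,Ju\rangle+\int\phi^2\langle\dot u,Ju\rangle.$$

On the other hand $G''(u)\dot u=\dot y=TJu$, so

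$$T^{-1}\int\langle G''(u)v,v\rangle=T^{-1}\int\langle G''(u)\xi,\xi\rangle-2\int\phi\langle\xi,Ju\rangle+\int\phi^2\langle\dot u,Ju\rangle.$$

Subtraction gives $\Phi_T''(u)[v]=q(\psi,\xi)$. On a plane where $q$ is negative definite, the map $(\psi,\xi)\mapsto v$ would be injective, contradicting the index bound. □

For step functions, $Q(\psi u)$ has an expression like the action of a polygon (compare Haim-Kislev [12]). Let $u$ be any element of $X$, and let $\dot y=TJu$. Given $0=t_0<\dots<t_m=1$, put $\Delta_i=y(t_i)-y(t_{i-1})$ and

$$a_i=\frac12\int_{t_{i-1}}^{t_i}\langle J(y-y(t_{i-1})),\dot y\rangle=\frac12\int_{t_{i-1}}^{t_i}\langle Jy,\dot y\rangle-\frac12\langle Jy(t_{i-1}),y(t_i)\rangle. \tag{3.2}$$

Thus $a_i$ is the action of the $i$th arc closed by its chord. If $\psi=\psi_i$ on $(t_{i-1},t_i)$ and $\sum\psi_i\Delta_i=0$, then

$$T^2Q(\psi u)=\sum_ia_i\psi_i^2+\frac12\sum_{i<l}\psi_i\psi_l\langle J\Delta_i,\Delta_l\rangle. \tag{3.3}$$

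Indeed, the left side is the action of the closed curve whose $l$th arc is $\sum_{i<l}\psi_i\Delta_i+\psi_l(y-y(t_{l-1}))$.

3.2. *A bound for the action.* The following estimate takes the place of the Ambrosetti–Rabinowitz condition.

PROPOSITION 3.2. *If $u$ is an extremal of index at most one, then*

$$\mathcal A(y)\le(2n+4)^2\max_{s,t}\langle Jy(s),y(t)\rangle.$$

PROOF. Call the maximum $\omega$, put $m=2n+4$, and suppose $\mathcal A(y)>m^2\omega$. Choose a subdivision into $m$ intervals, on each of which $\frac12\int\langle Jy,\dot y\rangle=\mathcal A(y)/m$. If $Y=X^a$, choose it invariant under $t\mapsto t+\frac12$.

By (3.2), $a_i\ge\mathcal A(y)/m-\omega/2$. Also $|\langle J\Delta_i,\Delta_l\rangle|\le4\omega$. For step functions with $(\psi,0)$ admissible, (3.3) therefore gives

$$T^2Q(\psi u)\ge\Big(\frac{\mathcal A(y)}m-\frac\omega2-(m-1)\omega\Big)\sum\psi_i^2,$$

and the coefficient is positive. These step functions form a space of dimension at least $m-(2n+1)=3$ if $Y=X$, and at least $m/2-1\ge2$ if $Y=X^a$. This contradicts Proposition 3.1. □

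3.3. *Minimality of the period in the limit.* Let $F_j$ be tame, with conjugates $G_j$, and let $T_j\to T>0$. Let $u_j$ be corresponding extremals in $Y$ of index at most one, and put $y_j=\nabla G_j(u_j)$. We assume:

(L1) $u_j\rightharpoonup u$, $y_j\to y$ uniformly, and $z(t)=y(t/T)$ is a nonconstant trajectory of $H$.

(L2) For each Hessian minorant $B$ of $H$ there are continuous matrix functions $B_j(t)$, with $0\le B_j(t)\le F_j''(y_j(t))$, that converge uniformly to $B(y(t))$.

PROPOSITION 3.3. *Let $T/k$ be the minimal period of $z$. If $Y=X$, then $2k\le\nu(z)+3$ and $k\le n$. If $Y=X^a$, then $k=1$.*

PROOF. We have $\mathcal A(y)>0$, because $\langle y,u\rangle\ge H(y)>0$.

Suppose first that $Y=X$. By continuity there is $t^*\in(0,1/k)$ such that $y|_{[0,t^*]}$, closed by its chord, has action $\mathcal A(y)/2k$. Subdivide $[0,1]$ at the points $i/k$ and $t^*+i/k$. All $2k$ chords equal $\pm\Delta_1$, so the second sum in (3.3) vanishes. Taking $\psi\equiv1$ shows that every $a_i$ equals $\mathcal A(y)/2k$.

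Let $\mathcal S$ be the space of step functions on this subdivision with $\int\psi=0$ and $\int\psi u=0$. As the chords are parallel, these are at most two scalar conditions. Hence

$$\dim\mathcal S\ge2k-2,\qquad Q(\psi u)>0\ \text{ for }0\ne\psi\in\mathcal S. \tag{3.4}$$

The functions $\psi u_j$ need not have mean zero, so we must correct them. An average of Hessian minorants is a Hessian minorant. By finite dimensionality, a single $B$ therefore suffices in the definition of $N(z)$. For $\chi\in L^\infty$ of mean zero and $\eta\in R^{2n}$, set

$$L(\chi,\eta)=\int(\chi u+B(y)\eta).$$

A vector $\zeta$ is orthogonal to the range of $L$ exactly when $\langle u,\zeta\rangle$ is constant and $\int B(y)\zeta=0$. Since $\int u=0$ and $B\ge0$, this means $\zeta\in N(z)$. So there is a space $\mathcal C$ of pairs $(\chi,\eta)$, of dimension $2n-\nu(z)$, on which $L$ is injective.

Assume that $2k\ge\nu(z)+4$. Then $\dim(\mathcal S\times\mathcal C)\ge2n+2$. The triples $(\psi,\chi,\eta)$ for which $(\psi+\chi,B_j\eta)$ is admissible at $u_j$ thus form a subspace of dimension at least two. Fix a norm on $\mathcal S\times\mathcal C$. By Proposition 3.1, this subspace contains a unit vector $(\psi^j,\chi^j,\eta^j)$ at which the form (3.1) for $u_j$ is nonnegative.

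For matrices $0\le P\le M$ with $M$ invertible, one has $PM^{-1}P\le P$. Using (L2), we conclude that $w_j=(\psi^j+\chi^j)u_j+B_j\eta^j$ satisfies

$$\int w_j=0,\qquad 2Q(w_j)\le T_j^{-1}\int\langle B_j\eta^j,\eta^j\rangle. \tag{3.5}$$

Pass to a subsequence along which the triples converge to a unit vector $(\psi,\chi,\eta)$. The first relation in (3.5) gives $L(\chi,\eta)=0$. Hence $\chi=0$, $\eta=0$ and $\psi\neq0$. Now $w_j\rightharpoonup\psi u$, and the second relation gives $Q(\psi u)\le0$. This contradicts (3.4), so $2k\le\nu(z)+3$.

A closed curve contained in a line has zero action. The values of $u$ therefore span at least two dimensions, so $\nu(z)\le2n-2$ and $k\le n$.

Suppose now that $Y=X^a$. Then $y(t+\frac12)=-y(t)$, so $k$ is odd and $y(t+1/2k)=-y(t)$. Divide $[0,1]$ into $2k$ equal intervals. Again the chords are $\pm\Delta_1$ and $a_i=\mathcal A(y)/2k$. The step functions of period $\frac12$ and mean zero form a space of dimension $k-1$ on which $Q(\psi u)$ is positive definite. For large $j$ the same is true of $Q(\psi u_j)$, and the pairs $(\psi,0)$ are admissible at $u_j$. Proposition 3.1 gives $k-1\le1$. Since $k$ is odd, $k=1$. □

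**4. Trajectories of prescribed minimal period.** We now combine the preceding results.

THEOREM 4.1. *Fix $0<E_0<E_1$ and a trajectory of least action at energy $E_1$, with period $\tau$. Let $I\subset(0,\infty)$ be a nondegenerate compact interval on which* (2.4) *holds. For almost every $T\in I$, and for every $T\in I$ with $T>T_\infty$, there is a trajectory $z$ of minimal period $T/k$ with $2k\le\nu(z)+3$ and $k\le n$. If $H$ is even, one may take $k=1$.*

PROOF. Take $Y=X^a$ if $H$ is even, and $Y=X$ otherwise. Write $A_i=A(E_i)$. We need two lemmas.

LEMMA 2. *There are tame functions $F_j$, even if $H$ is, and numbers $\varepsilon_j\to0$ with the following properties.*

(a) *$F_j\to H$ locally uniformly on $D$. On any compact subset of $D$ and for large $j$, one has $F_j''\ge B*\theta_j$ for every Hessian minorant $B$, where $\theta_j$ is a mollifier supported in the ball of radius $1/j$.*

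(b) *$F_j(z)+\varepsilon_j\ge H(w)+\langle\zeta,z-w\rangle$ for all $z\in R^{2n}$, $w\in K_j$ and $\zeta\in\partial H(w)$. In particular $F_j+\varepsilon_j\ge0$.*

(c) *If $0\le E<j$, the set $\{F_j+\varepsilon_j\le E\}$ lies in $K_E$. If $E\ge j$, any two of its points satisfy $\langle Jz,z'\rangle\le E(\Omega(j)+1)/j$.*

To construct them, let $\tilde H_j$ be the supremum of the affine functions in (b). It is convex, globally Lipschitz and nonnegative, and it equals $H$ on $K_j$. By convexity along rays it is at least $j$ outside $K_j$. Put $R_j=\max_{K_j}|z|$, and choose $\kappa_j$ with $2R_j\kappa_j^{-1/2}+\kappa_j^{-1}\le1/j$. With $\theta_j$ even and nonnegative, set

$$P_j=\tilde H_j+\kappa_j\operatorname{dist}(\cdot,K_j)^2,\qquad \varepsilon_j=(P_j*\theta_j)(0),\qquad F_j=P_j*\theta_j+|z|^2/j-\varepsilon_j.$$

The squared distance is convex with Lipschitz gradient, so $F_j$ is tame. On a compact subset of $D$ we have $P_j*\theta_j=H*\theta_j$ for large $j$. This gives (a) and $\varepsilon_j\to0$.

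Jensen's inequality gives $F_j+\varepsilon_j\ge P_j$, which proves (b) and the first part of (c). If $E\ge j$, the set in (c) lies within distance $\sqrt{E/\kappa_j}$ of $K_j$. Hence

$$\langle Jz,z'\rangle\le\Omega(j)+2R_j\sqrt{E/\kappa_j}+E/\kappa_j\le E(\Omega(j)+1)/j,$$

and the lemma is proved.

LEMMA 3. *There are $e\in Y$ and $\tau'\in(0,\tau]$ such that almost every value of $e$ is a subgradient of $H$ at a point of energy $E_1$, and*
$$\ell_{E_1}(e)=2A_1/\tau',\qquad Q(e)=A_1/\tau'^2.$$

For $Y=X$ this is (2.3). For even $H$ we symmetrize, as in Akopyan and Karasev [1]. Cut the given trajectory $z$ into two arcs, on each of which $\int\langle Jz,\dot z\rangle=A_1$. Let their starting times be $s_i$ and their durations $\tau_i/2$. Let $a_1,a_2$ be their actions when closed by the chord, so that $a_1+a_2=A_1$ by (3.3).

Define $e_i\in X^a$ by $e_i(t)=-J\dot z(s_i+\tau_it)$ for $0\le t<\frac12$. Then $\ell_{E_1}(e_i)=2A_1/\tau_i$, and $Q(e_i)=2a_i/\tau_i^2$ by (3.3). Now (2.1) gives $2a_i\le A_1$ for both $i$, so equality holds for both. Choosing the arc of shorter duration proves the lemma.

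We next verify the mountain pass geometry. Let $\Phi^j_T$ and $c_j(T)$ be the functional and minimax value of §2.2 for $F_j$ and $e$. For large $j$, Lemma 2(b) gives
$$0\le G_j(0)\le\varepsilon_j,\qquad G_j(e)\le\sigma_{E_1}(e)-E_1+\varepsilon_j.$$
Hence, uniformly for $T\in I$, we have $0\le\Phi^j_T(0)\le o(1)$ and

$$\Phi^j_T(e)\le\frac{2A_1}{\tau'T}-\frac{A_1}{\tau'^2}-\frac{E_1}T+o(1)\le\frac{f_T(E_1)}{T^2}+o(1).$$

By (2.1), $\ell_{E_0}(e)\ge2\sqrt{A_0A_1}/\tau'>2A_0/T$. Every path from $0$ to $e$ thus contains a point $v$ with $\ell_{E_0}(v)=2A_0/T$. Lemma 2(a) gives $G_j\ge\sigma_{E_0}-E_0-o(1)$. With (2.1) this yields

$$\Phi^j_T(v)\ge\frac{2A_0}{T^2}-\frac{E_0}T-\frac{A_0}{T^2}-o(1)=\frac{f_T(E_0)}{T^2}-o(1).$$

By (2.4), there are therefore constants $\delta,C>0$ such that, for large $j$ and all $T\in I$,

$$\delta\le\delta+\max\{\Phi^j_T(0),\Phi^j_T(e)\}\le c_j(T)\le C. \tag{4.1}$$

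The upper bound comes from the segment $[0,e]$.

We now select $T_j\to T$ and extremals $u_j$ of $\Phi^j_{T_j}$, of index at most one and at level $c_j(T_j)$, whose energies $\mathcal E_j=F_j(y_j)$ are bounded. They are bounded below by Lemma 2(b). There are two cases.

*Almost every $T$.* The $c_j$ are monotone, so (4.1) gives $\int_I|c_j'|\le C$. By Fatou's lemma, for almost every $T\in I$ the numbers $c_j'(T)$ exist and are bounded along a subsequence. Take $T_j=T$ and apply Theorem 2.3. By (2.6), $\mathcal E_j\le\int G_j(u_j)$, which is bounded along that subsequence.

*Every $T>T_\infty$.* Choose points $T_j\in I$, tending to $T$, at which $c_j$ is differentiable, and apply Theorem 2.3. By (2.6), (4.1) and Proposition 3.2,

$$T_j\mathcal E_j<\mathcal A(y_j)\le(2n+4)^2\max_{s,t}\langle Jy_j(s),y_j(t)\rangle.$$

Suppose that $\mathcal E_j\to\infty$ along a subsequence. Divide by $\mathcal E_j$ and apply Lemma 2(c) with $E=\mathcal E_j+\varepsilon_j$. Either alternative in (c) gives $T\le T_\infty$ in the limit, a contradiction.

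In both cases Lemma 2(c) confines the $y_j$, for large $j$, to a fixed set $K_E$. The convex functions $F_j$ converge uniformly near $K_E$, so the $u_j=\nabla F_j(y_j)$ are uniformly bounded. Along a subsequence, $y_j\to y$ uniformly and $u_j\rightharpoonup u$. Then $\dot y=TJu$, and $H(y)$ is constant.

For $w\in D$, integrate the inequality $F_j(w)\ge F_j(y_j)+\langle u_j,w-y_j\rangle$ over an arbitrary measurable set of times and pass to the limit. Letting $w$ range over a countable dense set gives $u\in\partial H(y)$ a.e. Moreover
$$Q(u)=\lim\,(c_j(T_j)+\mathcal E_j/T_j)\ge\delta,$$
so $y$ is nonconstant. Thus (L1) holds, and (L2) follows from Lemma 2(a). Proposition 3.3 completes the proof. □

PROOF OF THEOREM 1.1. Let $\Sigma$ be the set of $T\in(T_-,T_+)$ that are not minimal periods. For $T\in\Sigma$, Proposition 2.2 gives
$$\limsup_{E\to\infty}A(E)/E\le T\le\liminf_{E\to0}A(E)/E.$$
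This proves (i).

Parts (ii) and (iii) need only be checked on $\Sigma$. The inequalities (2.4) are strict, so each point of $\Sigma$ is interior to an interval to which Theorem 4.1 applies. Countably many such intervals cover $\Sigma$. This proves (ii) and the even case of (iii). If there are no flat trajectories, then $2k\le3$, so $k=1$. □

PROOF OF THEOREM 1.2. The set $\{w_r\le\lambda\}$ contains a product $\{|x|\le\gamma,\ |p|\le\alpha\}$ with $\gamma\alpha=\lambda/2$, and lies in one with $\gamma\alpha=\lambda$. So $A(E)\ge2\lambda$ if $K_E$ contains this set, by Proposition 2.1(b). Likewise $\Omega(E)\le2\lambda$ if $K_E$ is contained in it.

If $H/w_r\to0$ at the origin, respectively at infinity, then for each $M>0$ we have $K_E\supset\{w_r\le ME\}$ for all small, respectively large, $E$. Thus $A(E)/E\to\infty$. If instead $H/w_r\to\infty$, then $K_E\subset\{w_r\le E/M\}$ for such $E$. Thus $\Omega(E)/E\to0$, and $A(E)/E\to0$ by Proposition 2.1(a).

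Part (i) now follows from Theorem 1.1(i); the bound $T_+\ge4T_1$ is Proposition 2.1(b). In part (ii) we have $T_+=\infty$ and $T_\infty=0$, so Theorem 1.1(ii) and (iii) apply to every $T>0$. □

PROOF OF THEOREM 1.3. For small $\gamma$ put $E=2\max_{|x|\le\gamma}V$. Proposition 2.1(b) gives $A(E)/E\ge4\gamma/\sqrt E$, which tends to $\infty$ as $\gamma\to0$. So $T_+=\infty$. As $E\to\infty$,
$$\Omega(E)\le2\sqrt{2E}\,\max\{|x|:V(x)\le E\}=o(E),$$
so $T_\infty=0$.

The matrix $\operatorname{diag}(0,\mathrm{Id})$ is a Hessian minorant, so $N(z)\subset R^n\times\{0\}$. This space is also orthogonal to the vectors $(\nabla V(x(t)),0)$, which are not all zero. Hence $\nu(z)\le n-1$, and Theorem 1.1(ii) gives $2k\le n+2$. If $V$ is locally strongly convex away from $0$, then $H$ is strongly convex near some point of each nonconstant trajectory. The last assertion now follows from Theorem 1.1(iii). □

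We close by showing that exceptional values of $T$ do occur, even for smooth, even, strongly convex Hamiltonians.

EXAMPLE. On $R^4$ put $r_i=x_i^2+p_i^2$ and $s_i=r_i/(1+r_i)\in[0,1)$, and let

$$g=9s_1s_2^2-s_2-s_1/100,\qquad H=\tfrac12|z|^2+\varepsilon g.$$

The first and second derivatives of $g$ in $z$ are bounded. For small $\varepsilon>0$, therefore, $H$ is strongly convex and satisfies the basic hypothesis.

The $i$th coordinate plane rotates with angular speed $1+2\varepsilon\,\partial g/\partial r_i\in(\frac12,\frac32)$. A trajectory of period $2\pi$ must thus have $\partial g/\partial s_i=0$ whenever $s_i\ne0$. Now
$$\partial g/\partial s_1=9s_2^2-1/100,\qquad \partial g/\partial s_2=18s_1s_2-1.$$
The first is nonzero when $s_2=0$, and the second is nonzero when $s_1=0$. They could vanish together only at $s_1=5/3$, which is out of range. So no nonconstant trajectory has period $2\pi$.

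Near the origin $g\le-c|z|^2$ for some $c>0$. Comparison with a ball gives $A(E)>2\pi E$ for small $E$.

Next fix $z^0$ with $g(z^0)>0$, and put $E=H(z^0)$ and $u(t)=e^{2\pi tJ}z^0$. Then $Q(u)=|z^0|^2/4\pi$. Since $g$ is Lipschitz and invariant under $e^{tJ}$,

$$\sigma_E(u)\le E+\sup_w\{\langle z^0,w\rangle-H(w)\}\le|z^0|^2+O(\varepsilon^2).$$

By (2.1), $A(E)\le\pi|z^0|^2+O(\varepsilon^2)$, which is less than $2\pi E=\pi|z^0|^2+2\pi\varepsilon g(z^0)$ for small $\varepsilon$. Hence $T_-<2\pi<T_+$, although $2\pi$ is not a period.

REFERENCES

1. A. Akopyan and R. Karasev, *Bounding symplectic capacities from below*, arXiv:1801.00242.
2. A. Ambrosetti and V. Coti Zelati, *Solutions with minimal period for Hamiltonian systems in a potential well*, Ann. Inst. H. Poincaré Anal. Non Linéaire **4** (1987), 275–296.
3. S. Artstein-Avidan, R. Karasev and Y. Ostrover, *From symplectic measurements to the Mahler conjecture*, Duke Math. J. **163** (2014), 2003–2022.
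4. S. Artstein-Avidan and Y. Ostrover, *A Brunn–Minkowski inequality for symplectic capacities of convex domains*, Int. Math. Res. Not. (2008).
5. ——, *Bounds for Minkowski billiard trajectories in convex bodies*, Int. Math. Res. Not. (2014), 165–193.
6. F. H. Clarke, *Periodic solutions of Hamiltonian inclusions*, J. Differential Equations **40** (1981), 1–6.
7. ——, *Periodic solutions of Hamilton's equations and local minima of the dual action*, Trans. Amer. Math. Soc. **287** (1985), 239–251.
8. F. H. Clarke and I. Ekeland, *Hamiltonian trajectories having prescribed minimal period*, Comm. Pure Appl. Math. **33** (1980), 103–116.
9. V. Coti Zelati, I. Ekeland and P.-L. Lions, *Index estimates and critical points of functionals not satisfying Palais–Smale*, Ann. Scuola Norm. Sup. Pisa (4) **17** (1990), 569–581.
10. D. Dong and Y. Long, *The iteration formula of the Maslov-type index theory with applications to nonlinear Hamiltonian systems*, Trans. Amer. Math. Soc. **349** (1997), 2619–2661.
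11. I. Ekeland and H. Hofer, *Periodic solutions with prescribed minimal period for convex autonomous Hamiltonian systems*, Invent. Math. **81** (1985), 155–188.
12. P. Haim-Kislev, *On the symplectic size of convex polytopes*, Geom. Funct. Anal. **29** (2019), 440–463.
13. H. Hofer, *A geometric description of the neighbourhood of a critical point given by the mountain-pass theorem*, J. London Math. Soc. (2) **31** (1985), 566–570.
14. R. Jin and G. Lu, *Generalizations of Ekeland–Hofer and Hofer–Zehnder symplectic capacities and applications*, arXiv:1903.01116.
15. C. Liu and X. Zhang, *Subharmonic solutions and minimal periodic solutions of first-order Hamiltonian systems with anisotropic growth*, arXiv:1612.04032.
16. E. Neduv, *Prescribed minimal period problems for convex Hamiltonian systems via Hofer–Zehnder symplectic capacity*, Math. Z. **236** (2001), 99–112.
17. M. Struwe, *Existence of periodic solutions of Hamiltonian systems on almost every energy surface*, Bol. Soc. Brasil. Mat. **20** (1990), 49–58.
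18. Y. Xiao and G. Zhu, *The minimal periodic solutions for superquadratic autonomous Hamiltonian systems without the Palais–Smale condition*, J. Differential Equations (2023).
19. D. Zhang, *Symmetric period solutions with prescribed minimal period for even autonomous semipositive Hamiltonian systems*, Sci. China Math. **57** (2014), 81–96.
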